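\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\rc}{\prec_{rc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Stochastic orders for gamma convolutions]{Stochastic orders for gamma convolutions up to an optimal margin in one shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two finite sums of independent gamma variables with arbitrary shapes and rates. For the convolution order and for the usual stochastic order, the moment generating functions give an elementary necessary condition. We show that it becomes sufficient when one more gamma variable, having the smallest of the rates, is added to the second sum. For the convolution order an added shape $O(\log^3(A+2))$ suffices, where $A$ is the sum of all shapes, and this order of growth is optimal. For the usual stochastic order the added shape $1/2$ suffices, and no smaller constant does. For negative binomial sums in the usual stochastic order, one geometric summand suffices. Together with the classical comparison of L\'evy measures, these criteria strictly extend Zhang's majorization theorem for gamma convolutions.
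\end{abstract}

\maketitle

\section{Introduction}

Sums of independent gamma variables describe waiting times, lifetimes of standby systems, aggregate claims and positive Gaussian quadratic forms. Their distribution functions are seldom available in a usable form, so one would like to compare two such sums by looking only at their parameters. Recall that $X_1$ is smaller than $X_2$ in the \textit{usual stochastic order}, $X_1\leq_{st}X_2$, if $P(X_1>x)\leq P(X_2>x)$ for all $x$. The stronger \textit{convolution order} $X_1\leq_{conv}X_2$ means that the law of $X_2$ is obtained by adding an independent nonnegative variable to $X_1$; see \cite{SS}.

Let $G_{\alpha,\beta}$ be a gamma variable with shape $\alpha>0$ and rate $\beta>0$, so that $Ee^{\theta G_{\alpha,\beta}}=(1-\theta/\beta)^{-\alpha}$, and let $G_{0,\beta}=0$. Summands are always independent. We consider two finite sums, not necessarily of the same length, and put
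\[
\cG_r=\sum_i G_{\alpha_{ri},\beta_{ri}}\quad(r=1,2),\qquad b=\min_{r,i}\beta_{ri},\qquad A=\sum_{r,i}\alpha_{ri}.
\]

Most known comparisons rest on majorization; see \cite{MOA,Yu11,PXH}. Zhang \cite[Theorem 1.1]{Zhang} unified many of them by a reverse-coupled weak majorization order, written here $\rc$ and recalled in Section \ref{sec:def}:
\begin{equation}\label{zhang}
\begin{aligned}
(\vec\alpha_1,\vec\beta_1)\rc(\vec\alpha_2,\vec\beta_2)&\implies\cG_1\leq_{conv}\cG_2,\\
(\vec\alpha_1,\log\vec\beta_1)\rc(\vec\alpha_2,\log\vec\beta_2)&\implies\cG_1\leq_{st}\cG_2.
\end{aligned}
\end{equation}
Weaker sufficient conditions come from comparing L\'evy measures. For $\leq_{st}$ see Samorodnitsky and Taqqu \cite{ST}. For $\leq_{conv}$ with integer shapes, see the work of Ball \cite{Ball} and of Taghavian, Drummond and Johansson \cite{TDJ} on completely monotonic rational functions. Yu \cite{Yu09} found exact conditions for several orders when $\cG_1$ is a single gamma variable with the same total shape as $\cG_2$. In general, however, the L\'evy conditions can be very far from necessary (Example \ref{ex:conv}).

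In this article we locate the boundary of both orders, for all parameter values, up to a small change in the shape attached to the rate $b$. Define the \textit{margin} of a family of functions $\varphi$ with $\varphi(b)>0$ to be
\[
\inf_{\varphi}\ \frac1{\varphi(b)}\Big(\sum_i\alpha_{2i}\varphi(\beta_{2i})-\sum_i\alpha_{1i}\varphi(\beta_{1i})\Big).
\]
Adding $G_{c,b}$ to $\cG_2$ raises every margin by exactly $c$. We use four margins:
\begin{align*}
m_{conv}:&\quad\varphi(\beta)=\log\big(1+y^2/(\beta-\theta)^2\big),&&\theta<b,\ y>0;\\
m_{st}:&\quad\varphi(\beta)=|\log(1-\theta/\beta)|,&&\theta<b,\ \theta\neq0;\\
\ell_{conv}:&\quad\varphi(\beta)=e^{-\beta x},&&x>0;\\
\ell_{st}:&\quad\varphi(\beta)=E_1(\beta x):=\textstyle\int_x^\infty e^{-\beta y}\,dy/y,&&x>0.
\end{align*}

\begin{theorem}\label{main}
Let $L=\log(4\pi(A+1))$.
\begin{enumerate}
\item For all $\cG_1,\cG_2$,
\[
\max\{\ell_{conv},\ m_{conv}-1100L^3\}\geq0\implies\cG_1\leq_{conv}\cG_2\implies m_{conv}\geq0.
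\]
\item There are a constant $c_0>0$ and pairs with arbitrarily large $A$ for which $m_{conv}\geq c_0L^3$ but $\cG_1\not\leq_{conv}\cG_2$.
\item For all $\cG_1,\cG_2$,
\[
\max\{\ell_{st},\ m_{st}-\tfrac12\}\geq0\implies\cG_1\leq_{st}\cG_2\implies m_{st}\geq0.
\]
\item For every $c<\frac12$ there is a pair with $m_{st}\geq c$ but $\cG_1\not\leq_{st}\cG_2$.
\item The two hypotheses in \eqref{zhang} imply $\ell_{conv}\geq0$ and $\ell_{st}\geq0$, respectively.
\end{enumerate}
\end{theorem}

By (5), Zhang's theorem is a special case of (1) and (3). The conditions $\ell_{conv}\geq0$ and $\ell_{st}\geq0$ are the classical L\'evy conditions, and the necessity statements are elementary. What is new is the sufficiency of $m_{conv}\geq1100L^3$ and of $m_{st}\geq\frac12$, together with (2) and (4). For instance, let only the shape of $\cG_2$ at the rate $b$ vary. Then (3) gives the smallest value for which $\cG_1\leq_{st}\cG_2$ with an error of at most $\frac12$, whereas the L\'evy condition can be wrong by a constant multiple of $A$.

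When the two sums have the same total shape, $m_{conv}$ and $m_{st}$ are at most $0$, so the new criteria in Theorem \ref{main} apply only after a summand is added. For $\leq_{st}$ we treat that case directly in Corollary \ref{cor:equal}. It follows from a negative binomial version of the criterion, with the constant $1$ in place of $\frac12$ (Theorem \ref{thm:st}). We do not know whether that constant is optimal, and we claim no negative binomial version of (1). The constant $1100$ has not been optimized.

Section \ref{sec:def} contains the definitions and the proof of (5), and Section \ref{sec:complex} the analytic tools. Parts (1) and (2) are proved in Section \ref{sec:conv}, and parts (3) and (4) in Section \ref{sec:st}. Two proofs are deferred to the appendix.

\section{Definitions}\label{sec:def}

A pair of numbers \textit{majorizes} another pair if it has the same sum and its maximum is at least as large.

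\begin{definition}[\cite{Zhang}]
Consider pairs of vectors $(\vec x,\vec y)$ of equal length with $x_i\geq0$, up to simultaneous permutation. The order $\rc$ is generated by the following steps from $(\vec x,\vec y)$ to $(\vec x\,',\vec y\,')$, in which all other coordinates are unchanged:
\begin{enumerate}
\item[(i)] $(x_i',x_j')$ majorizes $(x_i,x_j)$, and $(x_i'-x_j')(y_i'-y_j')\leq0$;
\item[(ii)] $(y_i',y_j')$ majorizes $(y_i,y_j)$, and $(x_i'-x_j')(y_i'-y_j')\leq0$;
\item[(iii)] some $x_i$ is raised, or some $y_i$ is lowered.
\end{enumerate}
\end{definition}

\begin{lemma}
If $\varphi$ is nonnegative, decreasing and convex, then $\sum_ix_i\varphi(y_i)$ is nondecreasing with respect to $\rc$.
\end{lemma}

\begin{proof}
This is clear for (iii). In (i) and (ii), label the coordinates so that $x_i'\geq x_j'$ and $y_i'\leq y_j'$. The increment is $(x_i'-x_i)(\varphi(y_i)-\varphi(y_j))\geq0$ in (i). In (ii) it is
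\[
x_j\big[\varphi(y_i')+\varphi(y_j')-\varphi(y_i)-\varphi(y_j)\big]+(x_i-x_j)\big[\varphi(y_i')-\varphi(y_i)\big]\geq0.\qedhere
\]
\end{proof}

The lemma applies to $y\mapsto e^{-xy}$, and to $y\mapsto E_1(xe^y)$, whose derivative is $-\exp(-xe^y)$. This proves Theorem \ref{main}(5).

The next notion is the half-plane form of one used by Michelen and Sahasrabudhe \cite{MS}.

\begin{definition}
Let $f$ be analytic in a right half-plane and real on the real axis. Put
\[
D_f(w)=f(\Re w)-\Re f(w).
\]
We call $f$ \textit{weakly positive} if $D_f\geq0$ throughout the half-plane.
\end{definition}

Since $D_f(x+iy)=f''(x)y^2/2+O(y^4)$, the inequality $D_f\geq0$ near the real axis implies that $f$ is convex on that axis.

\begin{definition}
Let $f$ be a real function on an open interval containing $0$, bounded below and with $f(0)=0$. Extend it by $+\infty$ to $\R$. Its \textit{signed depth} is
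\[
d(f)=\inf_{p\leq0}f(p)-\inf_{p\geq0}f(p).
\]
We write $f\preceq g$ if $f\leq g$ on $[0,\infty)$ and $f\geq g$ on $(-\infty,0]$.
\end{definition}

Clearly
\begin{equation}\label{depth}
f\preceq g\implies d(f)\geq d(g),
\end{equation}
and $d(f)$ is unaffected by an increasing change of variable fixing $0$. If $f$ is convex with minimum at $p_0$, then $d(f)=\operatorname{sgn}(p_0)|f(p_0)|$.

We write $\HH$ for the open upper half-plane, and take arguments of nonzero points of its closure in $[0,\pi]$.

\section{Transforms of Gamma Convolutions in the Complex Plane}\label{sec:complex}

Our first tool says that the derivative of a weakly positive function almost preserves $\HH$ near the real axis. The idea of exploiting weak positivity by reflection in a thin rectangle comes from \cite{MS}.

\begin{proposition}\label{reflect}
Let $\phi$ be weakly positive on $\Re z>-1$, with $|\phi''(z)|\leq4A$ for $\Re z\geq-\frac12$. Then
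\[
\Im\phi'(x+i\eta)\geq-4\pi A\,e^{-\pi/(8\eta)}\,\eta,\qquad|x|\leq\tfrac14,\ \eta>0.
\]
\end{proposition}

\begin{proof}
Let $u(x,y)=\Re\phi(x+iy)$. Then $|u_y|=|\Im\phi'|\leq4A|y|$ for $x\geq-\frac12$. On the rectangle $[-\frac12,\frac12]\times[0,\eta]$ consider the harmonic functions
\[
v=u(x,\eta-y)-u(x,\eta+y),\qquad
v_1=8A\eta^2\sin\Big(\frac{\pi y}{2\eta}\Big)\frac{\cosh(\pi x/(2\eta))}{\cosh(\pi/(4\eta))}.
\]
Both vanish on the bottom side. Both are nonnegative on the top side, $v$ by weak positivity. On the vertical sides $|v|\leq8A\eta y\leq v_1$. Hence $v+v_1\geq0$ in the rectangle, and differentiation at $y=0$ gives
\[
2\Im\phi'(x+i\eta)\geq-4\pi A\eta\,\frac{\cosh(\pi x/(2\eta))}{\cosh(\pi/(4\eta))}.
\]
For $|x|\leq\frac14$ the last quotient is at most $2e^{-\pi/(8\eta)}$.
\end{proof}

For the rest of this section, $\cG=\sum_jG_{\alpha_j,\beta_j}$ is a single gamma convolution and $b$ is its smallest rate. We treat two cases together:
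\[
\text{(G)}\quad V=\cG-x,\ \ x>0;\qquad\qquad\text{(N)}\quad V=\cG-G_{k,1},\ \ k\geq1.
\]
The function $h(\theta)=\log Ee^{\theta V}$ is strictly convex on $(-\infty,b)$ in case (G) and on $(-1,b)$ in case (N). It tends to $+\infty$ at both ends and extends analytically to $\HH$. Let $\theta_0$ be its real minimum point, so that $h(\theta_0)=-|d(h)|$. Put
\[
\Lambda_0(z)=z,\qquad\Lambda_{1/2}(z)=\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}},\qquad\Lambda_1(z)=\frac z{1-z}.
\]
Each $\Lambda_c$ maps $\HH$ into $\HH$, has the sign of $z$ on $(-\infty,1)$, and satisfies $\Lambda_c'/\Lambda_c=z^{-1}(1-z)^{-c}$.

The following formula is an instance of the classical method of steepest descent; compare \cite{LR,Bond}. It is proved in the appendix.

\begin{proposition}\label{tail}
There is a path $\theta(t)\in\HH$, $t>|d(h)|$, starting at $\theta_0$, with $h(\theta(t))=-t$. If we put $\theta(t)=\theta_0$ for $0<t\leq|d(h)|$, then
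\[
P(V+G_{c,b}>0)=\frac1\pi\int_0^\infty e^{-t}\arg\Lambda_c\big(\theta(t)/b\big)\,dt,\qquad c=0,\tfrac12,1.
\]
\end{proposition}

To estimate these angles we use an interpolation identity. Suppose that
\begin{equation}\label{rep}
f(\theta)=a\theta+\int_\R M(u)\Big(\frac1{u-\theta}-\frac1u\Big)du,
\end{equation}
where $a$ is real and $M$ is real, bounded, and zero on an open interval $I\ni0$. For $v>0$, the function $-\log(1-\theta/v)$ has this form with $M=1_{(v,\infty)}$, and $-\log(1+\theta/v)$ has it with $M=-1_{(-\infty,-v)}$. If $z\in\HH$ and $f(z)$ is real, then $f(\bar z)=f(z)$. Newton's interpolation formula at $z,\bar z,p$ therefore gives
\begin{equation}\label{newton}
f(p)=f(z)+|p-z|^2S(p),\qquad S(p)=\int_\R\frac{M(u)\,du}{(u-p)|u-z|^2},\qquad p\in I.
\end{equation}

\begin{proposition}\label{angles}
Let $c=\frac12$ in case (G) and $c=1$ in case (N). In each case there is a function $\vartheta(t,d)$, independent of $\cG$ and nonincreasing in $d\in\R$, such that
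\[
\arg\theta(t)\leq\vartheta(t,d(h))\leq\arg\Lambda_c\big(\theta(t)/b\big),\qquad t>0.
\]
\end{proposition}

\begin{proof}
In both cases put $\vartheta=0$ for $d\geq t$ and $\vartheta=\pi$ for $d\leq-t$. Then the three angles coincide when $t\leq|d(h)|$. From now on $t>|d(h)|$ and $z=\theta(t)$, and $S$ is the function in \eqref{newton} for $h$ and $z$.

\textit{Case (G).} For $|d|<t$ define $\vartheta\in(0,\pi)$ by $t\cos\vartheta\,|\cos\vartheta|=d$. By scaling, assume $b=1$. Here $M\geq0$ is supported on $[1,\infty)$, so $S(p)$ increases and $(1-p)S(p)$ decreases on $p<1$. Also $S(0)=t/|z|^2$, since $h(0)=0$. Hence $f_0\preceq h\preceq f_1$, where
\[
f_0(p)=-t+t\frac{|p-z|^2}{|z|^2}\quad(p\in\R),\qquad f_1(p)=-t+t\frac{|p-z|^2}{|z|^2(1-p)}\quad(p<1).
\]
The minimum of $f_0$ is $-t\cos^2\arg z$, attained at $\Re z$. Thus $\arg z=\vartheta(t,d(f_0))$.

Put $\zeta=\sqrt{1-z}$. The convex function $f_1$ has its minimum $-t+4t(\Im\zeta)^2/|z|^2$ at $p=1-|\zeta|^2$. On the other hand, $\Lambda_{1/2}(z)$ has the argument of
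\[
(1-\zeta)(1+\bar\zeta)=1-|\zeta|^2-2i\Im\zeta,
\]
a number of modulus $|z|$. Thus $\arg\Lambda_{1/2}(z)=\vartheta(t,d(f_1))$. Now apply \eqref{depth}.

\textit{Case (N).} For $\lambda>0$ let $h_\lambda(\theta)=\lambda\theta-k\log(1+\theta)$. Its minimum on $(-1,\infty)$ is $k-\lambda-k\log(k/\lambda)$, attained at $k/\lambda-1$. So $d(h_\lambda)$ decreases strictly from $+\infty$ to $-\infty$ as $\lambda$ increases.

The points of $\HH$ where $h_\lambda$ is real are given by $1+\theta=k\omega e^{i\omega}/(\lambda\sin\omega)$, $0<\omega<\pi$. There
\[
h_\lambda=k\omega\cot\omega-\lambda-k\log\frac{k\omega}{\lambda\sin\omega},
\]
which decreases strictly from $-|d(h_\lambda)|$ to $-\infty$. Hence the equation $h_\lambda=-t$ has a solution $\theta_\lambda\in\HH$ exactly when $|d(h_\lambda)|<t$, and the solution is unique. Define $\vartheta(t,d(h_\lambda))=\arg\theta_\lambda$. Since
\[
\partial_\lambda\log\theta_\lambda=-1/h_\lambda'(\theta_\lambda)\in\HH,
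\]
the function $\vartheta$ is nonincreasing in $d$.

Next we attach a comparison function to each $w\in\HH$. For $v>0$ put
\[
S_v(p)=k\int_{-\infty}^{-v}\frac{du}{(p-u)|u-w|^2},\qquad p>-v.
\]
As $v$ increases, $S_v(0)$ decreases from $\infty$ to $0$. Choose $v$ with $S_v(0)=t/|w|^2$, and let $f_w(p)=-t+|p-w|^2S_v(p)$. Take $\lambda>0$ such that $h_\lambda(w/v)$ is real. By \eqref{newton} and $h_\lambda(0)=0$, we have $h_\lambda(w/v)=-t$ and $h_\lambda(p/v)=f_w(p)$. Therefore
\begin{equation}\label{fw}
\arg w=\vartheta(t,d(f_w)).
\end{equation}

First take $w=z$. Then $S=S_1+S_+$, where $S_+$, the contribution of $[b,\infty)$, is positive and increasing. Since $S_v(0)=S(0)$, we have $v<1$. Thus $S_v-S=(S_v-S_1)-S_+$ is decreasing on $(-v,b)$ and vanishes at $0$. So $f_z\preceq h$, and \eqref{depth} and \eqref{fw} give the first inequality.

Now take $w=\Lambda_1(z/b)$ and put
\[
\tilde h(p)=h\Big(\frac{bp}{1+p}\Big)=-k\log\frac{1+(1+b)p}{1+p}-\sum_j\alpha_j\log\frac{1+(1-b/\beta_j)p}{1+p}
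\]
for $p>-v_0$, where $v_0=1/(1+b)$. Then $d(\tilde h)=d(h)$, and the continuation to $\HH$ satisfies $\tilde h(w)=-t$. The function $\tilde h$ has the form \eqref{rep}, with a density $\tilde M$ that is nonnegative on $(-\infty,-1)$, equal to $-k$ on $(-1,-v_0)$, and zero on $(-v_0,\infty)$.

Let $\tilde S$ be the function in \eqref{newton} for $\tilde h$ and $w$. Then $S_v(0)=\tilde S(0)<S_{v_0}(0)$, so $v>v_0$. Put $u_*=-\min(v,1)$ and $M_*=k1_{(-\infty,-v)}+\tilde M$. Then $(u_*-u)M_*(u)\geq0$, and consequently
\[
(p-u_*)\big(S_v(p)-\tilde S(p)\big)=\int_{-\infty}^{-v_0}\frac{p-u_*}{p-u}\,\frac{M_*(u)\,du}{|u-w|^2}
\]
is nondecreasing in $p>-v_0$. It vanishes at $0$, and $p-u_*>0$ in this range. So $\tilde h\preceq f_w$, and \eqref{depth} and \eqref{fw} give the second inequality.
\end{proof}

\section{The Convolution Order}\label{sec:conv}

We return to the pair $\cG_1,\cG_2$ and the notation of the introduction. Put
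\[
\mu=\sum_i\alpha_{2i}\delta_{\beta_{2i}-b}-\sum_i\alpha_{1i}\delta_{\beta_{1i}-b},\qquad
\log R(s)=-\int\log(s+u)\,\mu(du)
\]
for $\Re s>0$. Then
\begin{equation}\label{R}
\frac{Ee^{\theta\cG_2}}{Ee^{\theta\cG_1}}=\frac{R(b-\theta)}{R(b)},\qquad
m_{conv}=\inf_{x,y>0}\frac{D_{\log R}(x+iy)}{\frac12\log(1+y^2/x^2)}.
\end{equation}
We begin with the standard implications.

\begin{proposition}
$\ell_{conv}\geq0\implies\cG_1\leq_{conv}\cG_2\implies m_{conv}\geq0$.
\end{proposition}

\begin{proof}
The variable $\cG_r$ is infinitely divisible, with no drift and with L\'evy density $x^{-1}\sum_i\alpha_{ri}e^{-\beta_{ri}x}$. If $\ell_{conv}\geq0$, the difference of these densities is the L\'evy density of a variable $Z\geq0$, and $\cG_1+Z$ has the law of $\cG_2$. Any independent $Z$ with this last property satisfies $|Ee^{(\theta+iy)Z}|\leq Ee^{\theta Z}<\infty$ for $\theta<b$. By \eqref{R} this gives $m_{conv}\geq0$.
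\end{proof}

\begin{theorem}\label{thm:conv}
If $m_{conv}\geq1100L^3$, then $\cG_1\leq_{conv}\cG_2$.
\end{theorem}

\begin{proof}
Put $c=1100L^3$ and $\delta=\pi/(8L)$. Note that $L>5/2$ and $\delta<1/4$. Letting $\theta\uparrow b$ in the definition of $m_{conv}$ shows that $\mu(\{0\})\geq c$. So $\mu_0=\mu-c\delta_0$ has total variation at most $A$. Write
\[
R(s)=s^{-c}e^{\psi(s)},\qquad\psi(s)=-\int\log(s+u)\,\mu_0(du).
\]
By \eqref{R}, $\psi$ is weakly positive, that is, $|R(x+iy)|\leq R(x)(1+y^2/x^2)^{-c/2}$. Hence
\[
f(t)=\frac1{2\pi}\int_\R e^{t(x+iy)}R(x+iy)\,dy
\]
converges absolutely, is real, and does not depend on $x>0$. Letting $x\to\infty$ gives $f(t)=0$ for $t<0$. The function $e^{-xt}f(t)$ is bounded for every $x>0$, and hence integrable for every $x>0$. By Fourier inversion, $R$ is the Laplace transform of $f$. It suffices to prove that $f(t)>0$ for $t>0$, for then $e^{-bt}f(t)/R(b)$ is the density of the required summand.

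Fix $t>0$. The function $-R'(x)/R(x)=\int(x+u)^{-1}\mu(du)$ tends to $\infty$ at $0$ and to $0$ at $\infty$. Choose $x$ where it equals $t$, and put
\[
\phi(z)=\psi(x+xz)-\psi(x)-x\psi'(x)z,\qquad\Phi(z)=\phi(z)+c\big(z-\log(1+z)\big).
\]
Then
\[
f(t)=\frac{xe^{tx}R(x)}{2\pi}\int_\R e^{\Phi(iy)}dy.
\]
The function $\phi$ is weakly positive, and $\phi''(z)=\int(1+z+u/x)^{-2}\mu_0(du)$. So $\phi$ satisfies the hypotheses of Proposition \ref{reflect}, and
\[
c\leq\sigma^2:=\Phi''(0)\leq c+A.
\]

For $z\in\HH$ with $|z|\leq\delta$, Proposition \ref{reflect} gives $\Im\phi'(z)\geq-\Im z$, and hence
\[
\Im\Phi'(z)\geq\big(c|1+z|^{-2}-1\big)\Im z>0.
\]
Write $\Phi'(z)=\sum_{j\geq1}a_jz^j$, where $a_1=\sigma^2$. We have
\[
a_j\delta^j=\frac2\pi\int_0^\pi\Im\Phi'(\delta e^{i\omega})\sin j\omega\,d\omega .
\]
Since $|\sin j\omega|\leq j\sin\omega$, this yields $|a_j|\leq j\sigma^2\delta^{1-j}$, which is Rogosinski's bound for typically real functions. For $|y|\leq\delta/5$ it follows that
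\[
\Big|\Phi(iy)+\frac{\sigma^2y^2}2\Big|\leq\frac{\sigma^2|y|^3}{\delta-|y|}\leq\frac{5\sigma^2|y|^3}{4\delta}\leq\frac{\sigma^2y^2}4.
\]
Using $|e^z-1|\leq|z|e^{|z|}$ and $\sigma\geq\sqrt c\geq52L$, we obtain
\[
\int_{|y|\leq\delta/5}\big|e^{\Phi(iy)}-e^{-\sigma^2y^2/2}\big|\,dy
\leq\frac{5\sigma^2}{4\delta}\int_\R|y|^3e^{-\sigma^2y^2/4}dy=\frac{20}{\delta\sigma^2}<\frac1\sigma.
\]

For all $y$, both $|e^{\Phi(iy)}|$ and $e^{-\sigma^2y^2/2}$ are at most $(1+y^2)^{-c/2}$. So the corresponding integral over $|y|>\delta/5$ is at most
\[
2\pi(1+\delta^2/25)^{1-c/2}\leq2\pi e^{-3L}<\frac1\sigma.
\]
Here we used $\log(1+\delta^2/25)\geq0.006L^{-2}$, $c/2-1\geq500L^3$, and $\sigma\leq(1100L^3+e^L)^{1/2}\leq39e^{L/2}$. Altogether $\int_\R e^{\Phi(iy)}dy>(\sqrt{2\pi}-2)/\sigma>0$.
\end{proof}

This completes the proof of Theorem \ref{main}(1).

\begin{example}\label{ex:conv}
Let $\cG_1=G_{t,2}$ and $\cG_2=G_{a,1}+G_{9t,4}$. For $\theta<1$ we have $4-\theta\leq3(2-\theta)$, so Bernoulli's inequality gives $m_{conv}\geq a$. Thus for large $t$ the convolution order holds with $a=O(\log^3t)$. Taking $e^{-x}=1/6$ shows that $\ell_{conv}\leq a-t/8$. The L\'evy condition, and a fortiori Zhang's condition, therefore requires $a\geq t/8$.
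\end{example}

To prove that the exponent $3$ is needed, we use a weakly positive function $g$ for which $D_g$ has a degenerate zero off the real axis. It is constructed in the appendix.

\begin{proposition}\label{construct}
There are constants $T\geq2$ and $C$ with the following property. For every $n\geq T^3$ there is a smooth real function $\nu$, supported in $[\frac13,8]$ and with $|\nu|,|\nu'|,|\nu''|\leq C$, such that
\[
g(w)=\int e^{-\lambda W(w)}\nu(\lambda)\,d\lambda,\qquad W(w)=2n\big(\sqrt{1+w/n}-1\big),
\]
is weakly positive on $\Re w>-n$ and satisfies
\[
g''(0)\geq1/C,\qquad g(iT)=g(0),\qquad g'(iT)=g'(0),\qquad g''(iT)=0.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Take $g$ from Proposition \ref{construct} and let $n\to\infty$. All constants below are independent of $n$. Since $|W(w)|\leq2|w|$, the function $g$ is uniformly bounded on $|w|\leq T+1$. Put
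\[
t=e^n,\qquad c=\frac{n^3}{10T^2},\qquad\psi(s)=g(n(s-1))=\int e^{2n\lambda(1-\sqrt s)}\nu(\lambda)\,d\lambda.
\]

We first approximate $t\psi$ by a finite sum of logarithms. The classical identity $\frac d{ds}e^{-a\sqrt s}=-\frac1\pi\int_0^\infty(s+u)^{-2}\sin(a\sqrt u)\,du$ gives
\[
\psi'(s)=-\int_0^\infty\frac{M_0(u)\,du}{(s+u)^2},\qquad M_0(u)=\frac1\pi\int e^{2n\lambda}\sin(2n\lambda\sqrt u)\,\nu(\lambda)\,d\lambda.
\]
Two integrations by parts in $\lambda$ show that $|\frac d{dv}M_0(v^2)|\leq e^{O(n)}/(1+v^2)$. So $M_0$ is continuous, $M_0(0)=0$, and $M_0$ has total variation at most $e^{O(n)}$ on $[0,\infty)$. Sampling $tM_0$ on a fine finite partition gives a right-continuous step function $M$ with $M(0)=0$, $|M-tM_0|\leq1$, and total variation at most $e^{O(n)}$.

Let $\mu$ be the finitely supported signed measure on $[0,\infty)$ with $\mu([0,u])=M(u)+c+1$. It corresponds to a pair $\cG_1,\cG_2$ with $b=1$: an atom at $u$ gives a summand of rate $1+u$ in $\cG_2$ or in $\cG_1$, according to its sign. We have $c\leq A\leq e^{O(n)}$. Thus $A\to\infty$ and $c\geq c_0L^3$ for some constant $c_0>0$. Moreover
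\[
\log R=t\psi+q,\qquad q'(s)=-\int_0^\infty\frac{M_1(u)\,du}{(s+u)^2},\qquad c\leq M_1\leq c+2.
\]
In particular $|q'|\leq c+2$ on $\Re s=1$. The kernel $(x+u)^{-1}-\Re(x+iy+u)^{-1}$ is nonnegative, and its integral over $u>0$ is $\frac12\log(1+y^2/x^2)$. Hence
\begin{equation}\label{Dq}
\tfrac c2\log(1+y^2/x^2)\leq D_q(x+iy)\leq\tfrac{c+2}2\log(1+y^2/x^2).
\end{equation}
As $\psi$ is weakly positive, \eqref{R} gives $m_{conv}\geq c$.

Suppose that $\cG_1\leq_{conv}\cG_2$. Then
\[
\Xi(y)=e^{-iytg'(0)}R(1+iy/n)/R(1)
\]
is a characteristic function, and
\[
\log\Xi(y)=t\big[g(iy)-g(0)-iyg'(0)\big]+q(1+iy/n)-q(1).
\]
Put $\omega=t^{-2/5}$. For large $n$ and $|y|\leq\omega$, Proposition \ref{construct} and \eqref{Dq} give
\begin{gather*}
|\Xi(y)|\leq e^{-ty^2/(4C)},\qquad|\Xi(T)|\geq e^{-(c+2)T^2/(2n^2)}=(1-o(1))\,t^{-1/20},\\
\Xi(T+y)/\Xi(T)=\exp O\big(t\omega^3+(c+2)\omega/n\big)=1+o(1).
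\end{gather*}
The triangular function $(1-|y|/\omega)_+$ has a nonnegative Fourier transform. So every characteristic function satisfies
\[
\Big|\int_{-\omega}^\omega\Big(1-\frac{|y|}\omega\Big)\Xi(T+y)\,dy\Big|\leq\int_{-\omega}^\omega\Big(1-\frac{|y|}\omega\Big)\Xi(y)\,dy.
\]
The left side is at least $(1-o(1))t^{-9/20}$ and the right side is $O(t^{-1/2})$. This is impossible for large $n$.
\end{proof}

\begin{remark}
If all shapes are multiplied by $t$, then $m_{conv}$ is multiplied by $t$, while $L$ grows like $\log t$. So $m_{conv}>0$ implies the convolution order for all large $t$. This consequence parallels the theorems of De Angelis \cite{DA} and Bergweiler and Eremenko \cite{BE} on positivity of the coefficients of high powers of a fixed polynomial, and the use of a saddle point to prove positivity follows them. Theorem \ref{thm:conv} is uniform in the number and the positions of the rates, and it involves no limit.
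\end{remark}

\section{The Usual Stochastic Order}\label{sec:st}

Again we record the standard implications first; compare \cite{ST}.

\begin{proposition}
$\ell_{st}\geq0\implies\cG_1\leq_{st}\cG_2\implies m_{st}\geq0$.
\end{proposition}

\begin{proof}
The L\'evy measure of $\cG_r$ has tail $U_r(x)=\sum_i\alpha_{ri}E_1(\beta_{ri}x)$. If $T_1,T_2,\ldots$ are the points of a unit Poisson process, then $\sum_jU_r^{-1}(T_j)$ has the law of $\cG_r$. When $U_1\leq U_2$, these series are ordered term by term. The second implication follows by taking expectations of the increasing functions $\operatorname{sgn}(\theta)e^{\theta x}$.
\end{proof}

Let $N_{\alpha,p}$, $0<p<1$, be the negative binomial variable with generating function $(p/(1-(1-p)z))^\alpha$, and let $\cN_r=\sum_iN_{\alpha_{ri},p_{ri}}$. To these sums we attach the gamma convolutions $\cG_r$ with the same shapes and with rates $\beta_{ri}=p_{ri}/(1-p_{ri})$. Then $\cN_r$ is a Poisson variable with random mean $\cG_r$, so
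\begin{equation}\label{poisson}
E(1+\theta)^{\cN_r}=Ee^{\theta\cG_r},\qquad P(\cN_r\geq k)=P(\cG_r>G_{k,1}),\quad k=1,2,\ldots
\end{equation}
Let $m_{nb}$ be defined like $m_{st}$, with $\theta$ restricted to $(-1,b)\setminus\{0\}$.

\begin{theorem}\label{thm:st}
For gamma convolutions, $m_{st}\geq\frac12$ implies $\cG_1\leq_{st}\cG_2$. For negative binomial convolutions,
\[
m_{nb}\geq1\implies\cN_1\leq_{st}\cN_2\implies m_{nb}\geq0.
\]
\end{theorem}

\begin{proof}
The last implication follows from the first identity in \eqref{poisson}. For the others, let $c=\frac12$ and $Y=x>0$ in the gamma case, and let $c=1$ and $Y=G_{k,1}$ in the negative binomial case.

Letting $\theta\uparrow b$ in the margin shows that the summands of $\cG_2$ with rate $b$ have total shape at least $c$. For $\epsilon>0$ we can therefore write, in distribution,
\[
\cG_2+G_{\epsilon,b}=\cG_3+G_{c,b},
\]
where $\cG_3$ is a gamma convolution with smallest rate $b$. The pair $\cG_1,\cG_3$ has nonnegative margin. So the cumulant generating functions $H_r$ of $\cG_r-Y$ satisfy $H_1\preceq H_3$, and $d(H_1)\geq d(H_3)$. Let $\theta_1(t),\theta_3(t)$ be their paths from Proposition \ref{tail}. By Proposition \ref{angles},
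\[
\arg\theta_1(t)\leq\vartheta(t,d(H_1))\leq\vartheta(t,d(H_3))\leq\arg\Lambda_c\big(\theta_3(t)/b\big).
\]
Proposition \ref{tail} now gives $P(\cG_1>Y)\leq P(\cG_2+G_{\epsilon,b}>Y)$. Let $\epsilon\downarrow0$, and use \eqref{poisson} in the negative binomial case.
\end{proof}

This completes the proof of Theorem \ref{main}(3).

\begin{proof}[Proof of Theorem \ref{main}(4)]
We may assume $0<c<\frac12$. For $\sigma>0$ and $\beta>1$ let
\[
X=G_{\sigma^2\beta^2,\beta},\qquad a=\log Ee^X,\qquad Y=G_{a\beta^2,\beta^2},
\]
and let $K_X,K_Y$ be the cumulant generating functions. For $0<\theta<1$, convexity gives $K_X(\theta)\leq a\theta\leq K_Y(\theta)$. Since $a\geq EX=\sigma^2\beta$, for $s>0$ we have
\[
-K_Y(-s)=a\beta^2\log(1+s/\beta^2)\geq a\beta\log(1+s/\beta)\geq-K_X(-s).
\]
So the pair $\cG_1=X$, $\cG_2=Y+G_{c,1}$ has $m_{st}\geq c$.

As $\beta\to\infty$ we have $a=\sigma^2\beta+\sigma^2/2+o(1)$. Thus $Y-a\to0$ in probability, and $X-a$ converges in law to $\sigma Z-\sigma^2/2$, with $Z$ standard normal. If all these pairs were ordered, we would get
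\[
P(Z>\sigma)\leq P(G_{c,1}>\sigma^2/2)\qquad\text{for all }\sigma>0.
\]
As $\sigma\to\infty$, the two sides have the exact orders $\sigma^{-1}e^{-\sigma^2/2}$ and $\sigma^{2c-2}e^{-\sigma^2/2}$. This contradicts $c<\frac12$.
\end{proof}

The shape mixture used in \cite{Zhang} transfers the negative binomial result to gamma convolutions of equal total shape. In this setting no shape is added: one unit of shape is moved from the largest rate to the smallest.

\begin{corollary}\label{cor:equal}
Suppose that $\sum_i\alpha_{1i}=\sum_i\alpha_{2i}$ and that $B=\max_{r,i}\beta_{ri}$ exceeds $b$. Let $m_{eq}$ be the margin of the family
\[
\varphi(\beta)=\Big|\log\frac{1-\theta/\beta}{1-\theta/B}\Big|,\qquad\theta<b,\ \theta\neq0.
\]
Then $m_{eq}\geq1\implies\cG_1\leq_{st}\cG_2\implies m_{eq}\geq0$.
\end{corollary}

\begin{proof}
On $[b,B]$ these functions differ by constants from those defining $m_{st}$. As the total shapes agree, $m_{eq}\geq0$ is equivalent to $m_{st}\geq0$. This proves the second implication.

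For the first, put $p_{ri}=\beta_{ri}/B$ and $\cN_r=\sum_iN_{\alpha_{ri},p_{ri}}$, omitting the terms with $p_{ri}=1$. If $z=(1-\theta/B)^{-1}$ and $p=\beta/B$, then
\[
\frac{1-(1-p)z}{p}=\frac{1-\theta/\beta}{1-\theta/B},
\]
and $\theta<b$ corresponds to $0<z<(1-b/B)^{-1}$. This identity shows that $\cG_r$ has the law of the mixture $G_{A/2+\cN_r,B}$. It also shows that $m_{eq}$ is the margin $m_{nb}$ of $\cN_1,\cN_2$. So $m_{eq}\geq1$ gives $\cN_1\leq_{st}\cN_2$ (trivially so if $\cN_1=0$). The mixtures are then ordered, because $G_{\alpha,B}$ increases stochastically with $\alpha$.
\end{proof}

\begin{example}
For $\theta<1$ we have $|\log(1-\theta/2)|\leq3|\log(1-\theta/4)|$. For $\theta<0$ this is Bernoulli's inequality, and for $\theta>0$ it follows from $-\log(1-\theta/2)\leq\theta\log2<3\theta/4$. Hence, for every $t>0$,
\begin{align*}
G_{t,2}&\leq_{st}G_{1/2,1}+G_{3t,4},\\
N_{t,2/3}&\leq_{st}N_{1,1/2}+N_{3t,4/5},\\
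G_{t,20}+G_{2t+1,30}&\leq_{st}G_{1,15}+G_{3t,24}.
\end{align*}
The third line is obtained from the second as in Corollary \ref{cor:equal}. In both gamma examples $\ell_{st}\to-\infty$ linearly in $t$, as one sees by fixing $x$ so large that $E_1(2x)>3E_1(4x)$ and $E_1(20x)>3E_1(24x)$. For large $t$ they are therefore covered neither by \eqref{zhang} nor by the L\'evy condition.
\end{example}

\begin{remark}
For bounded variables, strict inequalities between cumulant generating functions are known to imply stochastic domination of sufficiently high convolution powers \cite{AN,MPST}. Theorem \ref{thm:st} concerns the given shapes, however small they are. Its proof passes through a normal or Poisson variable with the same signed depth. This device goes back to Alfers and Dinges \cite{AD}. Harremo\"es \cite{Har} used it for single gamma and negative binomial variables, and Belomestny et al.\ \cite{BMNTV} used it for Dirichlet averages, with a shift in an extreme parameter.
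\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{tail}]
Let $a=\sum_j\alpha_j$. The derivative $h'(\theta)$ is $\sum_j\alpha_j/(\beta_j-\theta)$ minus $x$ in case (G), and the same sum minus $k/(1+\theta)$ in case (N). So $\Im h'>0$ on $\HH$.

Since $h''(\theta_0)>0$, a path with $h(\theta(t))=-t$ leaves $\theta_0$ vertically upwards. It solves $\theta'=-1/h'(\theta)$, so its imaginary part increases. Moreover $|h(\theta)|\to\infty$ as $|\theta|\to\infty$. Hence the path stays in a compact subset of $\HH$ as $t$ increases to any finite limit, and it continues for all $t>|d(h)|$. It tends to infinity, because $h$ is bounded on compact subsets of $\HH$. In case (G), $\Im h=0$ forces $\Im\theta\leq\pi a/x$, and then $\Re h\to-\infty$ forces $\Re\theta\to+\infty$.

For $0<\gamma<b$, the inversion formula gives
\[
\pi P(V+G_{c,b}>0)=\Im\int_\gamma^{\gamma+i\infty}\frac{e^{h(\theta)}\,d\theta}{\theta(1-\theta/b)^c}.
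\]
At infinity the integrand is $O(|\theta|^{-1-a})$, on $\HH\cap\{\Re\theta\geq\gamma\}$ in case (G) and on all of $\HH$ in case (N). So we may integrate instead along the real axis from $\gamma$ to $\theta_0$, passing above the pole at $0$, and then along the path.

Put $\omega(t)=\arg\Lambda_c(\theta(t)/b)$ and $t_0=|d(h)|$. The first part of the contour contributes to the imaginary part only at the pole. Its contribution is $0$, $\pi/2$ or $\pi$ according as $\theta_0$ is positive, zero or negative, and in each case this is $\omega(t_0+)$. The path contributes $\int_{t_0}^\infty e^{-t}d\omega(t)$. After an integration by parts the sum becomes
\[
(1-e^{-t_0})\,\omega(t_0+)+\int_{t_0}^\infty e^{-t}\omega(t)\,dt=\int_0^\infty e^{-t}\omega(t)\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{construct}]
Write $\hat\rho(w)=\int e^{-\lambda w}\rho(\lambda)\,d\lambda$. For real $\rho$,
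\begin{equation}\label{Drho}
D_{\hat\rho}(x+iy)=\int e^{-\lambda x}(1-\cos\lambda y)\rho(\lambda)\,d\lambda.
\end{equation}
The letter $\kappa$ denotes positive constants independent of $T$ and $n$.

\textit{Step 1: a model of the degenerate zero.} Let $\chi$ be a smooth probability density that is positive on $(1,2)$ and zero elsewhere. Put
\begin{align*}
p_0(w)&=\int\Big(\frac{30}{11}e^{-\tau w/3}+\frac3{11}e^{-4\tau w}\Big)\chi(\tau)\,d\tau,\\
p_1(w)&=\int\big(4e^{-\tau w}-e^{-2\tau w}\big)\chi(\tau)\,d\tau.
\end{align*}
Then $p_j=\hat\rho_j$ with $\rho_j$ smooth and real. The function $\rho_0$ is positive on $(\frac13,\frac23)\cup(4,8)$ and zero elsewhere, and $\rho_1$ is supported in $[1,4]$. Also
\[
p_0(0)=p_1(0),\qquad p_0'(0)=p_1'(0),\qquad p_1''(0)=0.
\]
With $r=e^{-\tau x}$ and $P(r)=(30r^{1/3}+3r^4)/11$,
\[
F(x,y):=p_0(x)-\Re p_1(x+iy)=\int\big[P(r)-2-r^2+2(1-r\cos\tau y)^2\big]\chi(\tau)\,d\tau.
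\]
The function $P(r)-2-r^2$ has a double zero at $1$, and its second derivative is at least $2/3$ for $r\geq1$. So the bracket is positive for $r>1$. For $r<1$ the bracket is at least $P(r)+r^2-4r$, which is positive by the weighted inequality of arithmetic and geometric means. For $r=1$ it is $2(1-\cos\tau y)^2$. Thus $F>0$ away from the origin.

Near the origin the bracket is at least $\frac14(1-r)^2+2[(1-r)+r(1-\cos\tau y)]^2$. This is a positive definite quadratic form in $1-r$ and $r(1-\cos\tau y)$. Therefore
\begin{equation}\label{F}
F(x,y)\geq\kappa(x^2+y^4),\qquad x^2+y^2\leq1.
\end{equation}

\textit{Step 2: moving the zero to $iT$.} For a complex polynomial $Q$ of degree at most $3$, put
\[
\nu(\lambda)=\rho_0(\lambda)+2\Re\big[e^{iT\lambda}\big(\rho_1(\lambda)+Q(\lambda)\rho_0(\lambda)\big)\big],\qquad p=\hat\nu,\qquad g=p\circ W.
\]
All limits below are taken as $T\to\infty$, uniformly in $n\geq T^3$. Since $w=W+W^2/(4n)$ and $|W|\leq2|w|$, we have $W(w)-w\to0$ uniformly on $|w|\leq T+1$. For bounded $Q$, the derivative $p'$ is bounded on each vertical strip, independently of $T$. The Riemann--Lebesgue lemma therefore gives
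\begin{equation}\label{limits}
g(w)\to p_0(w),\qquad g(iT+w)\to p_1(w)+\widehat{Q\rho_0}(w),
\end{equation}
uniformly for $|w|\leq1$ and bounded $Q$.

Consider the equations
\begin{equation}\label{jets}
g(iT)=g(0),\quad g'(iT)=g'(0),\quad g''(iT)=0,\quad g'''(iT)=p_1'''(0).
\end{equation}
They form eight real affine equations in the eight real coefficients of $Q$. By \eqref{limits} and Cauchy's estimates, this system converges to the system
\[
\int\lambda^jQ(\lambda)\rho_0(\lambda)\,d\lambda=0,\qquad j=0,1,2,3.
\]
The limit system is nonsingular, since it implies $\int|Q|^2\rho_0=0$. So for large $T$, \eqref{jets} has a solution, and this solution satisfies $Q\to0$. We use this $Q$ from now on. By \eqref{limits}, $g''(0)\to p_0''(0)>0$. It remains to prove that $g$ is weakly positive when $T$ is large.

\textit{Step 3: $D_g\geq0$ on the discs $|w\mp iT|\leq1$.} Both $g(w)-p_0(w)$ and $g(iT+w)-p_1(w)$ tend to zero uniformly on $|w|\leq1$. By \eqref{jets} and Schwarz's lemma, there are real numbers $a_0,a_1$ such that, on this disc,
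\begin{align*}
g(w)-p_0(w)&=a_0+a_1w+o(1)|w|^2,\\
g(iT+w)-p_1(w)&=a_0+a_1w+o(1)|w|^4.
\end{align*}
Hence $D_g(iT+x+iy)=F(x,y)+o(1)(x^2+y^4)$, which is nonnegative by \eqref{F}. The other disc follows by conjugation.

\textit{Step 4: $D_p\geq0$ outside the discs $|w\mp iT|<\frac12$.} Let
\[
p_*(w)=p_0(w)+p_1(w-iT)+p_1(w+iT),
\]
the transform of $\rho_0+2\rho_1\cos T\lambda$. By \eqref{Drho}, $|D_p-D_{p_*}|\leq o(1)D_{p_0}$ everywhere. So it suffices to show that $D_{p_*}\geq\kappa D_{p_0}$ at the points $x+iy$, $y>0$, outside the disc around $iT$.

For each nondegenerate compact interval $J\subset(0,\infty)$, the integral $\int_J(1-\cos\lambda y)\,d\lambda$ is at least a positive multiple of $\min(1,y^2)$. Using $J=[\frac25,\frac12]$ and $J=[5,6]$ for $\rho_0$, and the support of $\rho_1$, we get
\begin{align*}
D_{p_0}&\geq\kappa\min(1,y^2)\max(e^{-x/2},e^{-5x}),\\
|D_{p_*}-D_{p_0}|&\leq\kappa^{-1}\min(1,y^2)\max(e^{-x},e^{-4x}).
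\end{align*}
Hence there is $x_0$, independent of $T$, such that $D_{p_*}\geq\frac12D_{p_0}$ for $|x|\geq x_0$.

On the strip $|x|\leq x_0$, the function $D_{p_0}$ is comparable to $\min(1,y^2)$, and $p_0,p_1$ tend to zero uniformly as $|y|\to\infty$. There are three ranges of $y$.
\begin{enumerate}
\item[(a)] If $y\leq1$, one integration by parts gives
\[
\frac{D_{p_*}-D_{p_0}}{y^2}=2\int e^{-\lambda x}\,\frac{1-\cos\lambda y}{y^2}\,\rho_1(\lambda)\cos T\lambda\,d\lambda=O(1/T).
\]
\item[(b)] If $1\leq y\leq T/2$, then $D_{p_*}=D_{p_0}+o(1)$.
\item[(c)] If $y\geq T/2$, then $D_{p_*}=F(x,y-T)+o(1)$. On the strip with the open disc of radius $\frac12$ about the origin removed, $F$ is bounded below by a positive constant. Indeed, it is continuous and positive there, and it tends to $p_0(x)$ at infinity.
\end{enumerate}
In each range $D_{p_*}\geq\kappa D_{p_0}$ for large $T$.

\textit{Step 5: conclusion.} By Step 4, $p$ is convex on $\R$. It tends to $0$ at $+\infty$, so it is nonincreasing. Since $\Re\sqrt s\geq\sqrt{\Re s}$ for $\Re s>0$, we have $\Re W(w)\geq W(\Re w)$, and hence
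\[
D_g(w)\geq D_p(W(w)),\qquad\Re w>-n.
\]
The right side is nonnegative unless $|W(w)\mp iT|<\frac12$. In that case $w=W+W^2/(4n)$ satisfies $|w\mp iT|\leq1$, and Step 3 applies. Thus $g$ is weakly positive.

Finally, fix one sufficiently large $T$. Then $Q$ is bounded uniformly in $n\geq T^3$, and so are $\nu,\nu',\nu''$.
\end{proof}

\end{document}
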